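\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon=\varepsilon
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{defi}[prop]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\title[The cost of Fourier's law]{The cost of Fourier's law: temperature profiles of a feedback-controlled harmonic chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a homogeneous, pinned harmonic chain of $N$ particles between two Langevin baths, with a control acting on the two end particles. We determine which macroscopic temperature profiles and heat currents can be maintained with mean control energy bounded in $N$, and we compute the least asymptotic energy over adapted controls. It is an explicit function of the current, the two end values of the profile, and one further number, obtained by comparing the Hankel kernel of the profile with Toeplitz kernels. For large $N$, linear state feedback can impose Fourier's law exactly at bounded cost. Near equilibrium, the least asymptotic cost of Fourier's law is of first order in the temperature difference. We also classify the profiles of vanishing cost and find their cost at the scale $N^{-2}$.
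\end{abstract}

\maketitle

\section{Introduction}

This article is about the stationary states into which a long chain of oscillators can be driven from its two ends. The harmonic chain between two heat baths is the standard counterexample to Fourier's law. Its temperature is constant in the bulk, and its heat current does not decay with the length \cite{RLL67,N70}.

Becker, Hartmann, Redmann and Richter \cite[Sec.~6]{BHRR} added a control at the ends of this chain and posed the problem of maintaining a given state with minimal energy. They showed that feedback can reproduce the steady state belonging to any other pair of bath temperatures. All these states are again flat in the bulk. They also used a reduced model to steer the covariance of the two end particles numerically. We ask what can be prescribed between the ends: \emph{which temperature profiles can a boundary control maintain in a long chain, and at what cost?}

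The model is the controlled Ornstein-Uhlenbeck process $Z=(q,p)\in\RR^{2N}$, $N\ge3$, given by
\begin{equation}\label{eq:model}
\mathrm dZ_t=(AZ_t+Bu_t)\dd t+B\dd W_t,\qquad
A=\begin{pmatrix}0&1\\-S&-\Gamma\end{pmatrix},\quad
B=\begin{pmatrix}0\\ \sigma\end{pmatrix}.
\end{equation}
The control $u$ and the standard Wiener process $W$ take values in $\RR^2$, and
\begin{gather*}
(Sq)_j=\eta q_j+\sum_{1\le l\le N,\ |l-j|=1}(q_j-q_l),\qquad \Gamma=\diag(\gamma,0,\dots,0,\gamma),\\
\sigma(w_L,w_R)=\big(\sqrt{2\gamma T_L}\,w_L,0,\dots,0,\sqrt{2\gamma T_R}\,w_R\big).
\end{gather*}
The following assumption is in force throughout.

\begin{ass}[Homogeneous pinned chain]
The pinning $\eta$, the friction $\gamma$ and the bath temperatures $T_L,T_R$ are strictly positive and independent of $N$.
\end{ass}

\subsection{Optimal control}
Let $Z_0$ be square-integrable, and let $u$ be progressively measurable for a filtration with respect to which $W$ is a Wiener process and $Z_0$ is measurable at time zero. We call $u$ \emph{admissible} if its energy
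\[
e(u):=\limsup_{t\to\infty}\frac1t\,\E\int_0^t|u_s|^2\dd s
\]
is finite, and if the \emph{temperatures} and the \emph{current}
\[
\theta_j(u):=\lim_{t\to\infty}\frac1t\,\E\int_0^tp_j^2\dd s,\qquad
J(u):=\lim_{t\to\infty}\frac1t\,\E\int_0^tp_2(q_1-q_2)\dd s
\]
exist. A \emph{linear feedback} is a control $u=-FZ$ with $A-BF$ Hurwitz. It acts at the ends but may use the whole state.

Let $\theta$ be a finite nonnegative measure on $[0,1]$ and let $J\in\RR$. Admissible controls $u^N$, one for each large $N$, \emph{realize} $(\theta,J)$ if
\[
\frac1N\sum_{j=1}^N\theta_j(u^N)\,\delta_{j/N}\rightharpoonup\theta\quad\text{and}\quad J(u^N)\to J.
\]
This notion allows microscopic boundary layers.

To describe the answer, let $\mathcal C\subset C[0,1]$ be the closed convex cone generated by the squares $\phi^2$ of the real solutions of $\phi''=\kappa\phi$, where $\kappa$ ranges over $\RR$. The \emph{thermal floor} of a continuous profile is
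\begin{equation}\label{eq:floor}
\tau_*(\theta):=\sup\{\tau\in\RR:\ \theta-\tau\in\mathcal C\}\in[-\infty,\min\theta].
\end{equation}
Equivalently, it is the supremum of $\psi(0)$ over all even continuous $\psi$ for which the kernel $\theta(\frac{x+y}2)-\psi(x-y)$ is positive semidefinite (Proposition \ref{prop:hankel}). We prove the following.

\begin{itemize}
\item A pair $(\theta,J)$ can be realized with bounded energy if and only if $\theta$ has a continuous density and $|J|<\frac12(\sqrt{\eta+4}-\sqrt\eta)\,\tau_*(\theta)$. The least asymptotic energy is then
\begin{equation}\label{eq:E}
\mathcal E(\theta,J):=\mathcal I(\tau_*,J)+\frac\gamma2\left(\frac{\theta(0)-\tau_*}{T_L}+\frac{\theta(1)-\tau_*}{T_R}\right).
\end{equation}
Here $\mathcal I$ is the Legendre transform of the explicit integral \eqref{eq:Lambda}. Linear feedback attains this value (Theorem \ref{theo:main}).

\item Let $T_L>T_R$. For large $N$, linear feedback of bounded energy produces an exactly linear profile from $T_L$ to $T_R$, together with any prescribed current of order $1/N$. The least asymptotic energy of the limiting pair lies between $\frac\gamma2\frac{T_L-T_R}{T_L}$ and $\frac\gamma2\frac{T_L-T_R}{T_R}$ (Theorem \ref{theo:fourier}).

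\item The profiles of vanishing cost are the constants $\tau\ge\frac12(T_L+T_R)$ plus nonnegative combinations of the functions $\sin^2(\pi nx)$. We determine their cost at the scale $N^{-2}$ (Theorem \ref{theo:free}).
\end{itemize}

The two terms in \eqref{eq:E} correspond to two mechanisms. A linear quadratic regulator sets the current and a flat background temperature. The shape of the profile is then supplied by standing waves with frequencies within $\mathcal O(N^{-2})$ of an edge of the phonon band.

\subsection{Earlier work}
\subsubsection{Covariance steering}
The stationary covariances that feedback can assign to a linear system are characterized in \cite{HS87,CGP16}. Their relation to input spectra is the subject of \cite{G02}. Minimal-energy steering is a semidefinite program \cite{CGP16}. It was applied to the cooling of oscillators in \cite{CGP15}, and partially prescribed covariances are treated in \cite{ZCJG17}. These results concern a fixed dimension, and Section \ref{sec:nutshell} recalls what we need from this theory. Our contribution is the solution of the program for \eqref{eq:model} as $N\to\infty$.

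\subsubsection{Heat conduction}
Fourier's law holds in harmonic chains once suitable reservoirs or noise act throughout the bulk \cite{BLL04,BO05}. Here the bulk remains Hamiltonian. The response of a thermostatted harmonic chain to a given periodic boundary force is studied in \cite{GKLO24}.

Closest to our computations is the work on current fluctuations \cite{SD07,KSD11,FI12,JPS17}. The log-determinant formula, its relation to Riccati equations, and the large-$N$ limit for the current alone appear there. Up to normalization, the function $\Lambda(0,\cdot)$ below is the limiting cumulant generating function of the current. Averaging over the fast phase is a classical device \cite{CL71,RD08}. To our knowledge, neither the attainable profiles nor their cost have been determined before. They depend on a constraint at the band edges that phase averaging does not detect.

\subsection{Outline}
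Section \ref{sec:nutshell} reduces the problem to second moments, and Section \ref{sec:waves} analyzes the time-harmonic solutions. Formula \eqref{eq:E} is proved in Section \ref{sec:main}. Sections \ref{sec:fourier} and \ref{sec:free} treat Fourier's law and the profiles of vanishing cost. Section \ref{sec:ex} contains the kernel description of $\tau_*$ and examples.

\subsection{Further notation}
We set $\bar T:=\frac12(T_L+T_R)$. For $V,g\in C[0,1]$ we write
\begin{gather*}
\langle V,\theta\rangle_N:=\frac1N\sum_{j=1}^NV(j/N)\theta_j,\qquad
\|p\|_N^2:=\frac1N\sum_{j=1}^N|p_j|^2,\\
\ell(g):=\frac\gamma2\left(\frac{g(0)}{T_L}+\frac{g(1)}{T_R}\right).
\end{gather*}
A continuous function is identified with the measure of which it is the density, and $\rightharpoonup$ denotes convergence against $C[0,1]$. Inequalities between Hermitian matrices are meant in the sense of forms, and a scalar stands for that multiple of the identity. Constants $C$ do not depend on $N$.

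\section{Covariance steering in a nutshell}\label{sec:nutshell}

The material of this section is standard. We include short proofs in the form needed later.

\begin{defi}[Regimes]
A \emph{regime} is a real positive semidefinite matrix $\left(\begin{smallmatrix}\Sigma&Y^*\\Y&U\end{smallmatrix}\right)$ on $\RR^{2N}\oplus\RR^2$ such that
\begin{equation}\label{eq:regime}
A\Sigma+\Sigma A^*+BY+Y^*B^*+BB^*=0.
\end{equation}
Its energy is $e=\tr U$. Its temperatures $\theta_j$ and its current $J$ are the means of $p_j^2$ and $p_2(q_1-q_2)$ computed from the second moments $\Sigma$.
\end{defi}

\begin{lemm}[Reduction to linear feedback]\label{lem:regime}
The pair $(A,B)$ is controllable and $A$ is Hurwitz. Every admissible control yields a regime, and every regime yields a linear feedback. In both cases the temperatures and the current are preserved and the energy does not increase.
\end{lemm}

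\begin{proof}
Suppose that $A^*(x,y)=z(x,y)$ and $B^*(x,y)=0$. Then $y_1=y_N=0$, $x=zy$ and $Sy=-z^2y$. The three-term recursion forces $y=0$. Hence $(A,B)$ is controllable.

Given a regime, let $F=-Y\Sigma^+$, with $\Sigma^+$ the pseudoinverse. Positivity gives $Y=-F\Sigma$ and $F\Sigma F^*\le U$. Equation \eqref{eq:regime} becomes
\[
(A-BF)\Sigma+\Sigma(A-BF)^*=-BB^*.
\]
If $\xi\ne0$ and $\xi^*(A-BF)=z\xi^*$, then $2\re z\;\xi^*\Sigma\xi=-|B^*\xi|^2<0$ by controllability. So $A-BF$ is Hurwitz, and the feedback has stationary covariance $\Sigma$ and energy $\tr F\Sigma F^*$. Taking $T_L=T_R=1$, $\Sigma=\diag(S^{-1},1)$ and $Y=0$, $U=0$ shows that $A$ is Hurwitz.

Now let $u$ be admissible. Since $A$ is Hurwitz, Young's inequality gives $\E\int_0^t(|Z_s|^2+|u_s|^2)\dd s=\mathcal O(1+t)$. The Abel means $\epsilon\int_0^\infty e^{-\epsilon t}(\cdot)\dd t$ of the second moments of $(Z_t,u_t)$ are therefore bounded as $\epsilon\downarrow0$. By It\^o's formula they satisfy \eqref{eq:regime} with right-hand side $\epsilon(\Sigma_\epsilon-\E Z_0Z_0^*)$, so every limit point is a regime. Abel means are averages of Ces\`aro means against the density $\epsilon^2te^{-\epsilon t}$. This regime thus has the temperatures and the current of $u$, and energy at most $e(u)$.
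\end{proof}

For $V\in C[0,1]$ and $\mu\in\RR$, let $Q$ be the real symmetric matrix with
\[
Z^*QZ=\langle V,p^2\rangle_N+\mu\,p_2(q_1-q_2).
\]
We put $G(\omega):=(i\omega-A)^{-1}B$ and $K(\omega):=G(\omega)^*QG(\omega)$.

\begin{lemm}[Linear quadratic regulator]\label{lem:LQ}
Suppose that $K(\omega)<1$ for all $\omega\in\RR$. Then every regime satisfies
\begin{equation}\label{eq:LQ}
\langle V,\theta\rangle_N+\mu J-e\le\Lambda_N(V,\mu):=-\frac1{2\pi}\int_\RR\log\det(1-K)\dd\omega.
\end{equation}
Equality holds for a regime with
\begin{equation}\label{eq:opt}
\Sigma=\frac1{2\pi}\int_\RR G(1-K)^{-1}G^*\dd\omega.
\end{equation}
\end{lemm}

\begin{proof}
We use the frequency theorem \cite{W71}: if $A$ is Hurwitz, $(A,B)$ is controllable and $K<1$ on $\RR$, then
\[
A^*X+XA+XBB^*X+Q=0
\]
has a real symmetric solution for which $A+BB^*X$ is Hurwitz. Multiplying \eqref{eq:regime} by $X$ and taking traces gives
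\[
\tr Q\Sigma-\tr U=\tr B^*XB-\tr\left[\begin{pmatrix}-B^*X&1\end{pmatrix}\begin{pmatrix}\Sigma&Y^*\\Y&U\end{pmatrix}\begin{pmatrix}-XB\\1\end{pmatrix}\right].
\]
The maximum is therefore $\tr B^*XB$, attained by $u=B^*XZ$.

Let $R=1-B^*XG$. The Riccati equation gives $R^*R=1-K$. The closed loop has transfer function $GR^{-1}$, which proves \eqref{eq:opt}. Finally,
\[
\det R=\frac{\det(i\omega-A-BB^*X)}{\det(i\omega-A)},\qquad
\lim_{r\to\infty}\int_{-r}^r\log\frac{|i\omega-z|^2}{\omega^2}\dd\omega=2\pi|\re z|.
\]
Hence $\Lambda_N=\tr(A+BB^*X)-\tr A=\tr B^*XB$. This is the entropy formula of \cite{MG90}.
\end{proof}

\section{Waves in a long chain}\label{sec:waves}

\begin{defi}[Waves]
A \emph{wave} of frequency $\omega>0$ is a complex sequence $p_0,\dots,p_{N+1}$ with
\[
p_{j+1}+p_{j-1}=\lambda p_j\quad(1\le j\le N),\qquad\lambda:=\eta+2-\omega^2.
\]
Its boundary forces are
\[
f_L:=\gamma p_1+\frac{p_0-p_1}{i\omega},\qquad f_R:=\gamma p_N+\frac{p_{N+1}-p_N}{i\omega}.
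\]
Its cost and its current are
\[
c(p):=\frac{|f_L|^2}{2\gamma T_L}+\frac{|f_R|^2}{2\gamma T_R},\qquad
\iota(p):=\frac{\im(\bar p_{j+1}p_j)}\omega .
\]
\end{defi}

By the recursion, $\iota(p)$ does not depend on $j\in\{0,\dots,N\}$. The equation $(i\omega-A)(q,p)=Bw$ says that $p=i\omega q$ and that $p$ extends to a wave with $f_L=\sqrt{2\gamma T_L}\,w_L$ and $f_R=\sqrt{2\gamma T_R}\,w_R$. Waves of frequency $\omega$ thus correspond bijectively to vectors $w\in\mathbb C^2$, and
\begin{equation}\label{eq:dict}
|w|^2=c(p),\qquad w^*K(\omega)w=\langle V,|p|^2\rangle_N+\mu\,\iota(p).
\end{equation}
Negative frequencies need no separate treatment, because $G(-\omega)=\overline{G(\omega)}$.

\begin{lemm}[Superposition]\label{lem:super}
Given a regime with data $(\theta_j,J,e)$ and a wave $p$, there is a regime with data $(\theta_j+|p_j|^2,\ J+\iota(p),\ e+c(p))$.
\end{lemm}

\begin{proof}
Let $\xi=G(\omega)w$ correspond to $p$. The matrix $A\xi\xi^*+Bw\xi^*=i\omega\xi\xi^*$ is skew-Hermitian. Adding $\re\binom\xi w\binom\xi w^*$ to the regime therefore preserves \eqref{eq:regime} and positivity.
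\end{proof}

The same proof allows us to add an integral of such terms against a positive measure.

\begin{lemm}[Energy balance]
Every wave satisfies
\begin{equation}\label{eq:balance}
\begin{split}
|f_L|^2&=\gamma^2|p_1|^2+2\gamma\iota(p)+\omega^{-2}|p_0-p_1|^2,\\
|f_R|^2&=\gamma^2|p_N|^2-2\gamma\iota(p)+\omega^{-2}|p_{N+1}-p_N|^2.
\end{split}
\end{equation}
Moreover, uniformly in $\omega$,
\begin{equation}\label{eq:apriori}
|p_1|^2+|p_N|^2\le Cc(p),\qquad
|\iota(p)|\le C\|p\|_N^2+\frac CN\mathbf 1_{\{\omega^2\le\eta/2\}}\,c(p).
\end{equation}
\end{lemm}

\begin{proof}
Expanding the squares gives \eqref{eq:balance}, and adding the two identities gives the first bound. Averaging the definition of $\iota$ over $1\le j<N$ gives $|\iota(p)|\le2\|p\|_N^2/\omega$. This suffices if $\omega^2>\eta/2$. Otherwise,
\[
\tfrac\eta2|q|^2\le q^*(S-\omega^2)q=\re q^*\sigma w.
\]
Then $|q|^2\le Cc(p)$, and $|\iota(p)|\le2\omega|q|^2/N$ completes the proof.
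\end{proof}

\subsection{The phonon band}
For $k\in[0,\pi]$ we define
\[
\omega(k):=\sqrt{\eta+2-2\cos k},\qquad v:=\omega'(k)=\frac{\sin k}{\omega(k)},\qquad
h:=\frac\gamma2+\frac{1-\cos k}{\gamma\,\omega(k)^2}.
\]
Since $4v^2=(\omega^2-\eta)(\eta+4-\omega^2)/\omega^2$, the maximal group velocity is
\[
v_*:=\max v=\tfrac12\big(\sqrt{\eta+4}-\sqrt\eta\big).
\]
For $0<k<\pi$, the waves of frequency $\omega(k)$ are
\begin{equation}\label{eq:alpha}
p_j=\alpha_+e^{-ik(j-1)}+\alpha_-e^{ik(j-1)},\qquad\alpha\in\mathbb C^2,
\end{equation}
and $\iota(p)=v(|\alpha_+|^2-|\alpha_-|^2)$.

Put $\zeta_\pm:=\gamma\pm v+i(1-\cos k)/\omega$. These numbers do not vanish, and $|\zeta_\pm|^2=2\gamma(h\pm v)$. In particular $h>v$ on $[0,\pi]$. With $\varphi=2k(N-1)$ we have
\[
f_L=\zeta_+\alpha_++\zeta_-\alpha_-,\qquad |f_R|=|\zeta_-\alpha_++e^{i\varphi}\zeta_+\alpha_-|.
\]
We treat $\varphi$ as a free variable and define a Hermitian $2\times2$ matrix, continuous in $(k,\varphi)\in[0,\pi]\times\RR$, by
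\begin{equation}\label{eq:D}
\alpha^*D_{a,\mu}(k,\varphi)\alpha:=c(p)+a|\alpha|^2-\mu\,\iota(p).
\end{equation}
Its diagonal entries are
\begin{equation}\label{eq:diag}
a+(T_L^{-1}+T_R^{-1})h\pm(T_L^{-1}-T_R^{-1}-\mu)v.
\end{equation}
Let $\vartheta(k)$ be the continuous argument of $\zeta_+/\zeta_-$ with $\vartheta(\pi)=0$. The off-diagonal entries have squared modulus $(h^2-v^2)|T_L^{-1}+T_R^{-1}e^{i(\varphi+2\vartheta)}|^2$. Therefore
\begin{equation}\label{eq:det}
\det D_{a,\mu}=\frac4{T_LT_R}\Big(P+(h^2-v^2)\sin^2\big(\tfrac\varphi2+\vartheta\big)\Big),
\end{equation}
where
\[
P=P(k;a,\mu):=\frac{T_LT_R}4a^2+\bar Tha+v^2\Big(1-\frac{\mu T_L}2\Big)\Big(1+\frac{\mu T_R}2\Big).
\]

\begin{defi}[Cost of a flat profile]
Let
\[
\mathcal D:=\{(a,\mu):a\ge0,\ \min_kP\ge0\},\qquad
\mathcal D^\circ:=\{(a,\mu):a>0,\ \min_kP>0\}.
\]
For $(a,\mu)\in\mathcal D$ and $(\tau,J)\in\RR^2$ we set
\begin{equation}\label{eq:Lambda}
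\Lambda(a,\mu):=-\frac2\pi\int_0^\pi\log\frac{\sqrt P+\sqrt{P+h^2-v^2}}{h+v}\;v\dd k
\end{equation}
and
\[
\mathcal I(\tau,J):=\sup_{(a,\mu)\in\mathcal D}\{\mu J-a\tau-\Lambda(a,\mu)\}.
\]
\end{defi}

The mean of $\log(x+y\sin^2(\cdot))$ over a period is $2\log\frac12(\sqrt x+\sqrt{x+y})$. Writing $[\,\cdot\,]$ for the mean over $\varphi$, we get from \eqref{eq:det}
\begin{equation}\label{eq:mean}
\Lambda(a,\mu)=-\frac1\pi\int_0^\pi\left[\log\frac{\det D_{a,\mu}}{\det D_{0,0}}\right]v\dd k.
\end{equation}
The function $\Lambda$ is continuous on $\mathcal D$. It is $C^1$ on $\mathcal D^\circ$, with
\begin{equation}\label{eq:grad}
\nabla\Lambda=-\frac1\pi\int_0^\pi\frac{\nabla_{a,\mu}P}{\sqrt{P(P+h^2-v^2)}}\;v\dd k.
\end{equation}
The same holds on $[0,\infty)\times(-2/T_R,2/T_L)$, where $v/\sqrt P$ is locally bounded, uniformly in $k$. At the origin we find $\Lambda=0$, $\partial_a\Lambda=-\bar T$ and
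\[
\partial_\mu\Lambda(0,0)=J_\infty:=\frac{T_L-T_R}{2\pi}\int_0^\pi\frac{v^2}h\dd k.
\]
This is the known limiting current of the uncontrolled chain \cite{N70,RD08}.

\begin{lemm}\label{lem:I}
The set $\mathcal D$ is closed and convex, and $\Lambda$ is convex. The function $\mathcal I$ is nonnegative, convex, lower semicontinuous and nonincreasing in $\tau$. It is finite if and only if $|J|<v_*\tau$. It vanishes if and only if $\tau\ge\bar T$ and $J=J_\infty$.
\end{lemm}

\begin{proof}
For $a\ge0$ the trace of $D_{a,\mu}$ is positive. By \eqref{eq:det}, such a pair $(a,\mu)$ lies in $\mathcal D$ if and only if $D_{a,\mu}\ge0$ for all $(k,\varphi)$. Since $D_{a,\mu}$ is affine in $(a,\mu)$ and $\log\det$ is concave, the first two sentences of the lemma follow.

On $\mathcal D$ the entries \eqref{eq:diag} are nonnegative, so
\begin{equation}\label{eq:mu}
v_*|\mu|\le a+C.
\end{equation}
Hence $-\Lambda\le C\log(2+a)$, and $\mathcal I(\tau,J)<\infty$ if $|J|<v_*\tau$.

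If $|J|\ge v_*\tau$, take $\mu=\pm a/v_*$ with $\mu J\ge0$. Then $\mu J-a\tau\ge0$ and $D_{a,\mu}\ge D_{0,0}+a(1-v/v_*)$. By \eqref{eq:mean}, $-\Lambda(a,\mu)\to\infty$ as $a\to\infty$.

Finally, $\mathcal I(\tau,J)=0$ means that the concave function $\mu J-a\tau-\Lambda$ is maximal at the origin. This is equivalent to $J=J_\infty$ and $\bar T-\tau\le0$.
\end{proof}

\subsection{The band edges}
In a long chain a wave is localized at the ends, slowly varying, or rapidly oscillating. The second case is the origin of the cone $\mathcal C$.

\begin{lemm}[Three types of waves]\label{lem:types}
Consider waves along a sequence $N\to\infty$ such that $c(p)+\|p\|_N^2$ is bounded and $N^2(|\lambda|-2)\to\kappa\in[-\infty,\infty]$.
\begin{enumerate}
\item If $\kappa=\infty$, then $\|p\|_N\to0$ and $\iota(p)\to0$.
\item If $\kappa\in\RR$, then $\iota(p)\to0$. Along a subsequence,
\[
\max_{1\le j\le N}\big||p_j|-|\phi(j/N)|\big|\to0
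\]
for a complex solution of $\phi''=\kappa\phi$.
\item If $\kappa=-\infty$, then the amplitudes $\alpha$ in \eqref{eq:alpha} are bounded, and $\langle V,|p|^2\rangle_N=|\alpha|^2\int_0^1V+o(1)$ for each $V\in C[0,1]$.
\end{enumerate}
\end{lemm}

\begin{proof}
(1) Write $|\lambda|=2\cosh s$ with $s>0$, so that $Ns\to\infty$. Since $|p_{j+1}|+|p_{j-1}|\ge|\lambda||p_j|$, the maximum principle gives
\[
|p_j|\le|p_1|e^{-s(j-1)}+|p_N|e^{-s(N-j)}.
\]
Both claims now follow from \eqref{eq:apriori}.

(2) Write $|\lambda|=2\cosh(\sqrt{\kappa_N}/N)$ with real $\kappa_N\to\kappa$. For large $N$ we have $(\operatorname{sgn}\lambda)^jp_j=\phi_N(j/N)$, where $\phi_N''=\kappa_N\phi_N$. As a quadratic form in $(\phi_N(0),\phi_N'(0))$, the quantity $\|p\|_N^2$ converges to a positive definite form. These initial data are thus bounded, and a subsequence of $\phi_N$ converges in $C^1[0,1]$. Since $\omega^2\ge\eta-o(1)$, we also get $\iota(p)=\mathcal O(1/N)$.

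(3) Here $N\sin k\to\infty$, and
\[
|p_j|^2=|\alpha|^2+2\re\big(\bar\alpha_+\alpha_-e^{2ik(j-1)}\big).
\]
Sums of consecutive terms $e^{2ikj}$ are bounded by $1/\sin k$. Approximating $V$ uniformly by step functions gives $\langle V,|p|^2\rangle_N=(\int V+o(1))|\alpha|^2$. The case $V=1$ shows that $\alpha$ is bounded.
\end{proof}

\section{Temperature profiles and their cost}\label{sec:main}

We define $\mathcal E(\theta,J)$ by \eqref{eq:E} if $\theta$ is continuous and $|J|<v_*\tau_*(\theta)$. For all other finite signed measures $\theta$ and currents $J$ we set $\mathcal E=\infty$. Both $\mathcal I(\tau,J)$ and $\ell(\theta-\tau)$ are nonincreasing in $\tau$, and $\mathcal C$ is closed. Hence
\begin{equation}\label{eq:inf}
\mathcal E(\theta,J)=\inf\{\mathcal I(\tau,J)+\ell(g):\ \tau\in\RR,\ g\in\mathcal C,\ \theta=\tau+g\}.
\end{equation}

\subsection{Duality}
We begin by showing that weak limits in $\mathcal C$ with bounded end values remain continuous.

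Let $\mathcal U$ be the set of pairs $(\kappa,\phi)$ with $\phi$ real, $\phi''=\kappa\phi$ and $\int_0^1\phi^2+\ell(\phi^2)=1$. We regard it as a subset of $\RR^3$ through $(\kappa,\phi(0),\phi'(0))$. The sets $\{|\kappa|\le r\}$ are compact in $\mathcal U$.

\begin{lemm}[Compactness]\label{lem:compact}
Let $g_n\in\mathcal C$ satisfy $g_n\rightharpoonup\theta$ and $\sup_n\ell(g_n)<\infty$. Then there are a constant $s\ge0$ and a finite positive measure $\nu$ on $\mathcal U$ such that
\[
\theta=s+g,\qquad g=\int_{\mathcal U}\phi^2\dd\nu\in\mathcal C,\qquad\ell(g)\le\liminf_n\ell(g_n).
\]
\end{lemm}

\begin{proof}
For $\kappa>0$ we have
\[
|\phi(x)|\le|\phi(0)|e^{-\sqrt\kappa x}+|\phi(1)|e^{-\sqrt\kappa(1-x)}.
\]
For $\kappa=-k^2$ with $k\ge2$ we have $\phi^2=r(1+\cos(2kx+x_0))$, and $r\le2\int\phi^2\le2$. These formulas have two consequences. First, $\phi^2$ is uniformly bounded on $\mathcal U$, so $\int\phi^2\dd\nu\in\mathcal C$ for each finite positive $\nu$. Second, if $V\in C[0,1]$ has mean zero, then $\int V\phi^2$ vanishes at infinity on $\mathcal U$.

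We may assume that each $g_n$ is a finite sum of squares. Then $g_n=\int\phi^2\dd\nu_n$, and $\nu_n(\mathcal U)=\int g_n+\ell(g_n)$ is bounded. Pass to a subsequence that attains $\liminf\ell(g_n)$ and along which $\nu_n\to\nu$ vaguely. Put $g=\int\phi^2\dd\nu$.

By the second consequence, $\int V\dd\theta=\int Vg$ whenever $\int V=0$. So $\theta-g$ is a constant $s$. Integrals of nonnegative continuous functions are lower semicontinuous under vague convergence. Applied to $\int\phi^2$ and to $\ell(\phi^2)$, this gives $s\ge0$ and the bound on $\ell(g)$.
\end{proof}

We call $(V,\mu)\in C[0,1]\times\RR$ \emph{subcritical} if
\begin{equation}\label{eq:sub}
\Big(-\int_0^1V,\ \mu\Big)\in\mathcal D\qquad\text{and}\qquad\int_0^1Vg\le\ell(g)\quad\text{for all }g\in\mathcal C.
\end{equation}

\begin{lemm}[Dual formula]\label{lem:dual}
For all $(\theta,J)$,
\[
\mathcal E(\theta,J)=\sup_{(V,\mu)\ \mathrm{subcritical}}\left\{\int V\dd\theta+\mu J-\Lambda\Big(-\int V,\mu\Big)\right\}.
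\]
\end{lemm}

\begin{proof}
By \eqref{eq:inf}, $\mathcal E$ is convex. We claim that it is weak-$*$ lower semicontinuous. By the Krein-\v Smulian theorem and the separability of $C[0,1]$, it suffices to consider sequences.

Let $\theta_n\rightharpoonup\theta$, $J_n\to J$ and $\mathcal E(\theta_n,J_n)\le M$. Put $\tau_n=\tau_*(\theta_n)$ and $g_n=\theta_n-\tau_n$. Since $0<\tau_n\le\int\theta_n$, we may assume that $\tau_n\to\tau$. Lemma \ref{lem:compact} gives $\theta=\tau+s+g$, and Lemma \ref{lem:I} gives
\[
\mathcal E(\theta,J)\le\mathcal I(\tau+s,J)+\ell(g)\le\mathcal I(\tau,J)+\ell(g)\le M.
\]
This proves the claim.

With $a=-\int V$, the conjugate of $\mathcal E$ at $(V,\mu)$ is
\[
\sup_{\tau,J}\{\mu J-a\tau-\mathcal I(\tau,J)\}+\sup_{g\in\mathcal C}\Big\{\int Vg-\ell(g)\Big\}.
\]
By the Fenchel-Moreau theorem in $\RR^2$, this equals $\Lambda(a,\mu)$ for subcritical pairs and $\infty$ otherwise. A second application of that theorem, now to $\mathcal E$, finishes the proof.
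\end{proof}

\subsection{The regulator of a long chain}
The two conditions in \eqref{eq:sub} control $K$ inside the band and at its edges, respectively.

\begin{lemm}[Frequency condition]\label{lem:freq}
Let $(V,\mu)$ be subcritical and $\epsilon>0$. Put
\[
V_\epsilon:=\frac{V-\epsilon}{1+2\epsilon},\qquad\mu_\epsilon:=\frac\mu{1+2\epsilon},\qquad a_\epsilon:=-\int V_\epsilon.
\]
Then $(a_\epsilon,\mu_\epsilon)\in\mathcal D^\circ$. For large $N$, the matrix $K$ of $(V_\epsilon,\mu_\epsilon)$ satisfies $K(\omega)\le\frac{1+\epsilon}{1+2\epsilon}$ for all $\omega\in\RR$.
\end{lemm}

\begin{proof}
Let $a=-\int V$. The first claim follows from
\[
(1+2\epsilon)D_{a_\epsilon,\mu_\epsilon}=D_{a,\mu}+2\epsilon D_{0,0}+\epsilon>0.
\]
By \eqref{eq:dict} and continuity at $\omega=0$, the second claim says that all waves satisfy
\begin{equation}\label{eq:claim}
\langle V,|p|^2\rangle_N+\mu\,\iota(p)-c(p)\le\epsilon\big(c(p)+\|p\|_N^2\big).
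\end{equation}
Suppose that this fails along a sequence $N\to\infty$, for waves normalized by $c(p)+\|p\|_N^2=1$. Pass to a subsequence covered by Lemma \ref{lem:types}. We show that the left-hand side of \eqref{eq:claim} has upper limit at most zero, which is a contradiction.

In case (1), its first two terms tend to zero. In case (2), their sum tends to $\int V|\phi|^2$. Since $|\phi|^2=(\re\phi)^2+(\im\phi)^2\in\mathcal C$, conditions \eqref{eq:sub} and \eqref{eq:balance} give
\[
\int V|\phi|^2\le\ell(|\phi|^2)\le\liminf c(p).
\]
In case (3), the left-hand side equals $-\alpha^*D_{a,\mu}\alpha+o(1)$, and $D_{a,\mu}\ge0$.
\end{proof}

Let $m_j(\omega)$ be the squared norm of the row of $G(\omega)$ that belongs to $p_j$. Thus $m_j$ is the best constant in $|p_j|^2\le m_jc(p)$. We also put
\[
\bar m:=\frac1N\sum_{j=1}^Nm_j,\qquad\Omega_\delta:=\{\pm\omega(k):\ \delta\le k\le\pi-\delta\}.
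\]

\begin{lemm}[Limit of the regulator]\label{lem:limit}
There is a constant $C$ such that, for $0<\delta<\pi/2$,
\begin{equation}\label{eq:tail}
\limsup_{N\to\infty}\int_{\RR\setminus\Omega_\delta}\bar m\dd\omega\le C\delta.
\end{equation}
Moreover, let $a=-\int V$. Assume either that $(V,\mu)=(0,0)$, or that $(a,\mu)\in\mathcal D^\circ$ and $K\le s$ on $\RR$ for some $s\in(0,1)$ and all large $N$. Then $\Lambda_N(V,\mu)\to\Lambda(a,\mu)$. The regimes \eqref{eq:opt} have uniformly bounded temperatures, their currents tend to $\partial_\mu\Lambda(a,\mu)$, and
\[
\theta_j\to-\partial_a\Lambda(a,\mu)\quad\text{uniformly for }\sqrt N\le j\le N-\sqrt N.
\]
\end{lemm}

\begin{proof}
We call the indices in the last display bulk sites. We split the integrals \eqref{eq:LQ} and \eqref{eq:opt} into the parts over $\Omega_\delta$ and over its complement.

\smallskip\noindent\emph{The part over $\Omega_\delta$.}
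In the coordinates $\alpha$, the forms $|w|^2$ and $w^*(1-K)w$ have the matrices $D_{0,0}$ and $D_{a,\mu}+o(1)$, evaluated at $\varphi=2k(N-1)$. The error is uniform on $[\delta,\pi-\delta]$, by the proof of Lemma \ref{lem:types}(3). Both matrices are uniformly positive definite there. Up to uniform errors $o(1)$, the integrands for $\Lambda_N$, $\theta_j$ and $J$ are therefore
\[
-\log\frac{\det D_{a,\mu}}{\det D_{0,0}},\qquad\tr\big(E_jD_{a,\mu}^{-1}\big),\qquad v\tr\big(\diag(1,-1)D_{a,\mu}^{-1}\big).
\]
Here $E_j$ is the matrix of $|p_j|^2$, with diagonal entries $1$ and off-diagonal entries $e^{\pm2ik(j-1)}$. The integration is against $\pi^{-1}v\dd k$.

Let $\Phi(k,\varphi)$ be continuous and $2\pi$-periodic in $\varphi$. Then, uniformly over bulk sites,
\begin{gather*}
\int_\delta^{\pi-\delta}\Phi(k,2k(N-1))\dd k\to\int_\delta^{\pi-\delta}[\Phi]\dd k,\\
\int_\delta^{\pi-\delta}\Phi(k,2k(N-1))e^{\pm2ik(j-1)}\dd k\to0.
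\end{gather*}
For $\Phi=f(k)e^{in\varphi}$ this is the Riemann-Lebesgue lemma, because $|n(N-1)\pm(j-1)|\ge\sqrt N-1$. The general case follows by uniform approximation.

Now $\tr D_{a,\mu}^{-1}=\partial_a\log\det D_{a,\mu}$, and the third integrand equals $-\partial_\mu\log\det D_{a,\mu}$. By \eqref{eq:mean}, the three parts converge to the integrals \eqref{eq:Lambda} and \eqref{eq:grad} for $\Lambda$, $-\partial_a\Lambda$ and $\partial_\mu\Lambda$, restricted to $[\delta,\pi-\delta]$.

\smallskip\noindent\emph{The complement.}
Let $m_j^0$ denote $m_j$ for $T_L=T_R=1$, so that $m_j\le\max(T_L,T_R)\,m_j^0$. The uncontrolled covariance at these temperatures is $\diag(S^{-1},1)$. Hence $\frac1{2\pi}\int_\RR m_j^0=1$.

By the first part with $(V,\mu)=(0,0)$, the set $\Omega_\delta$ contributes $1-2\delta/\pi+o(1)$ to this integral at bulk sites. Thus $\int_{\RR\setminus\Omega_\delta}m_j\le C\delta+o(1)$ uniformly over bulk sites. The other sites form a vanishing fraction, so \eqref{eq:tail} follows.

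By \eqref{eq:apriori}, both $K$ and the matrix of $\iota$ in the coordinates $w$ have norm at most
\[
C\big(\bar m+N^{-1}\mathbf 1_{\{\omega^2\le\eta/2\}}\big).
\]
Furthermore, $0\le(1-K)^{-1}\le(1-s)^{-1}$ and $|\log\det(1-K)|\le2\|K\|/(1-s)$. So the complement contributes at most $C\delta+o(1)$ in modulus to $\Lambda_N$, to $J$, and to $\theta_j$ at bulk sites. Also $\theta_j\le C\int_\RR m_j\le C$ at all sites. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

\subsection{The minimal energy}
These lemmas give the lower bound in our main result. For the upper bound we add standing waves to a regulator.

\begin{theo}[Cost of a temperature profile]\label{theo:main}
Let $\theta$ be a finite nonnegative measure on $[0,1]$ and let $J\in\RR$.
\begin{enumerate}
\item If admissible controls $u^N$ realize $(\theta,J)$, then
\[
\liminf_{N\to\infty}e(u^N)\ge\mathcal E(\theta,J).
\]
\item If $\mathcal E(\theta,J)<\infty$, then there are linear feedbacks $u^N$ that realize $(\theta,J)$ and satisfy $e(u^N)\to\mathcal E(\theta,J)$. They can be chosen so that $\theta_j(u^N)-\theta(j/N)\to0$, uniformly for $j/N$ in compact subsets of $(0,1)$.
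\end{enumerate}
In particular, $(\theta,J)$ can be realized with bounded energy if and only if $\theta$ has a continuous density and $|J|<v_*\tau_*(\theta)$.
\end{theo}

\begin{proof}
(1) Let $(V,\mu)$ be subcritical. Lemmas \ref{lem:regime}, \ref{lem:LQ} and \ref{lem:freq} give, for large $N$,
\[
e(u^N)\ge\langle V_\epsilon,\theta(u^N)\rangle_N+\mu_\epsilon J(u^N)-\Lambda_N(V_\epsilon,\mu_\epsilon).
\]
By Lemma \ref{lem:limit}, the right-hand side tends to $\int V_\epsilon\dd\theta+\mu_\epsilon J-\Lambda(a_\epsilon,\mu_\epsilon)$. Let $\epsilon\downarrow0$ and apply Lemma \ref{lem:dual}.

\smallskip
(2) Put $\tau=\tau_*(\theta)$ and fix $\epsilon\in(0,\frac12)$.

\smallskip\noindent\emph{The flat background.}
On $\mathcal D\cap\{a>0\}$ consider
\[
\Psi(a,\mu):=\mu J-a(\tau+\epsilon)-\Lambda(a,\mu)+\epsilon\log a.
\]
We have $\Psi\le\mathcal I(\tau,J)-\epsilon a+\epsilon\log a$. Together with \eqref{eq:mu}, this shows that $\Psi$ has a maximizer $(a,\mu)$.

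The maximizer lies in $\mathcal D^\circ$. Otherwise $P(k_0)=0$ for some $k_0$, and $k_0\in(0,\pi)$ because $a>0$. As $P$ is smooth and nonnegative, $P(k)\le C(k-k_0)^2$. The points $(a+s,\mu)$ with $s>0$ lie in $\mathcal D^\circ$. By \eqref{eq:grad} and Fatou's lemma, $\partial_a\Psi(a+s,\mu)\to\infty$ as $s\downarrow0$. This contradicts maximality.

The gradient of $\Psi$ thus vanishes at $(a,\mu)$, that is,
\[
\partial_\mu\Lambda(a,\mu)=J,\qquad\tau':=-\partial_a\Lambda(a,\mu)=\tau+\epsilon-\epsilon/a.
\]
For small $s>0$, the pair $(s-(1+2s)a,\ (1+2s)\mu)$ is subcritical, since $\mathcal D^\circ$ is open and the first component is a negative constant. Lemma \ref{lem:freq}, with $s$ in place of $\epsilon$, shows that Lemma \ref{lem:limit} applies to $V\equiv-a$ and $\mu$.

We obtain regimes with bounded temperatures that tend to $\tau'$ at bulk sites. Their currents tend to $J$. By equality in \eqref{eq:LQ}, their energies tend to
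\[
\mu J-a\tau'-\Lambda(a,\mu)\le\mathcal I(\tau,J)+\epsilon.
\]

\smallskip\noindent\emph{The standing waves.}
Choose a finite sum $g_1$ of generators of $\mathcal C$ with $\|g_1-(\theta-\tau)\|_\infty\le\epsilon$, and put
\[
g(x):=g_1(x)+\frac\epsilon a\cdot\frac2n\sum_{l=1}^n\sin^2(\pi lx).
\]
The average $\frac2n\sum_l\sin^2(\pi lx)$ lies in $[0,2]$, vanishes at both ends, and differs from $1$ by at most $1/(n\sin\pi x)$. Hence $\ell(g)\le\ell(\theta-\tau)+C\epsilon$. For large $n$, the function $|\tau'+g-\theta|$ is at most $3\epsilon$ on $[\epsilon,1-\epsilon]$, and its integral over $[0,1]$ is at most $3\epsilon$.

Let $\phi^2$ be one of the finitely many terms of $g$, with $\phi''=\kappa\phi$. For large $N$, the real sequence $p_j=\phi(j/N)$ is a wave with
\[
\omega^2=\eta+2-2\cosh(\sqrt\kappa/N)\to\eta>0.
\]
It carries no current, and $c(p)\to\ell(\phi^2)$ by \eqref{eq:balance}. By Lemma \ref{lem:super} we may add all these waves to the background. The resulting regimes have limiting profile $\tau'+g$, limiting current $J$, and limiting energy at most $\mathcal E(\theta,J)+C\epsilon$, with $C$ independent of $\epsilon$.

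Finally, let $\epsilon$ tend to zero sufficiently slowly with $N$, and pass to linear feedbacks by Lemma \ref{lem:regime}. Their energies converge by (1).
\end{proof}

Only the ends of a profile and its floor enter the cost. Since $\tau_*\le\min\theta$, every difference between the end values has a price:
\[
\mathcal E(\theta,J)\ge\frac{\gamma\,|\theta(0)-\theta(1)|}{2\max(T_L,T_R)}.
\]

\section{Fourier's law}\label{sec:fourier}

Fourier's law with constant conductivity asks for a linear profile and a current proportional to $(T_L-T_R)/N$. Both can be imposed exactly, at every site and without a boundary layer.

\begin{theo}[Cost of Fourier's law]\label{theo:fourier}
Let $\Delta:=T_L-T_R>0$ and $\theta_F(x):=T_R+\Delta(1-x)$.
\begin{enumerate}
\item Let $J_N=\mathcal O(1/N)$ be given. For all large $N$ there is a linear feedback $u^N$ with $J(u^N)=J_N$,
\[
\theta_j(u^N)=T_R+\Delta\frac{N-j}{N-1}\quad(1\le j\le N),
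\]
and $e(u^N)\le\frac{\gamma\Delta}{2T_R}+\mathcal O(1/N)$.
\item The least asymptotic energy of admissible controls realizing $(\theta_F,0)$ is
\[
\mathcal E(\theta_F,0)=\frac{\gamma\Delta}{2T_L}+\mathcal I(T_R,0),\qquad\text{where }\ 0<\mathcal I(T_R,0)\le\frac{\gamma\Delta^2}{2T_LT_R}.
\]
\end{enumerate}
\end{theo}

\begin{proof}
(1) Let $\tau=T_R-|J_N|/v_*$, which is positive for large $N$. The feedback
\[
u_L=\frac{\gamma(1-T_L/\tau)}{\sqrt{2\gamma T_L}}\,p_1,\qquad u_R=\frac{\gamma(1-T_R/\tau)}{\sqrt{2\gamma T_R}}\,p_N
\]
changes the two frictions to $\gamma T_L/\tau$ and $\gamma T_R/\tau$. For equal bath temperatures it is the feedback of \cite[Prop.~6.1]{BHRR}. Its covariance is $\tau\diag(S^{-1},1)$, so $\theta_j=\tau$ and $J=0$. Its energy is
\[
\frac{\gamma(T_L-\tau)^2}{2T_L\tau}+\frac{\gamma(T_R-\tau)^2}{2T_R\tau}=\frac{\gamma\Delta^2}{2T_LT_R}+\mathcal O(1/N).
\]

Next, choose $k_*$ with $v(k_*)=v_*$ and add the wave $\sqrt{|J_N|/v_*}\,e^{\mp ik_*j}$, with the sign that gives the current $J_N$. This raises all temperatures to $T_R$ and costs $\mathcal O(1/N)$.

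Finally, consider the real waves
\[
p_j^{(k)}:=\frac{\sin((N-j)k)}{\sin(k/2)},\qquad0<k<\pi.
\]
They satisfy $p_N^{(k)}=0$ and $|p_{j+1}^{(k)}-p_j^{(k)}|\le2$. By \eqref{eq:balance},
\[
c(p^{(k)})=\frac\gamma{2T_L}\big(p_1^{(k)}\big)^2+\mathcal O(1),
\]
uniformly in $k$ and $N$. Fej\'er's identity gives $\int_0^\pi(p_j^{(k)})^2\dd k=2\pi(N-j)$. We add these waves with the weight $\frac\Delta{2\pi(N-1)}\dd k$. This produces the required profile, leaves the current unchanged, and costs $\frac{\gamma\Delta}{2T_L}+\mathcal O(1/N)$.

The three energies sum to $\frac{\gamma\Delta}{2T_R}+\mathcal O(1/N)$, and Lemma \ref{lem:regime} provides the feedback.

\smallskip
(2) The integral
\[
1-x=\frac2\pi\int_0^\infty\frac{\sin^2(k(1-x))}{k^2}\dd k
\]
converges uniformly on $[0,1]$. Hence $\theta_F-T_R\in\mathcal C$ and $\tau_*(\theta_F)=T_R$. Theorem \ref{theo:main} now gives the formula. Positivity of $\mathcal I(T_R,0)$ follows from Lemma \ref{lem:I}. The upper bound follows by applying Theorem \ref{theo:main}(1) to the feedbacks just constructed.
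\end{proof}

The exact construction is thus asymptotically optimal up to a factor of at most $T_L/T_R$. Near equilibrium, suppressing the current costs only $\mathcal O(\Delta^2)$. The gradient costs $\gamma/2$ times the Carnot factor $1-T_R/T_L$, which is of first order in $\Delta$.

\section{Profiles of vanishing cost}\label{sec:free}

The proof of Theorem \ref{theo:main} used the lower band edge. For waves with a node at each end the upper edge is cheaper, and the relevant constant is
\[
\chi:=\frac{2\gamma}{\bar T\,(\gamma^2(\eta+4)+4)}.
\]
Indeed, the least eigenvalue of $D_{0,0}$ is at least its determinant divided by its trace. By \eqref{eq:diag} and \eqref{eq:det}, every wave \eqref{eq:alpha} therefore satisfies
\begin{equation}\label{eq:chi}
c(p)\ge\frac{v^2}{\bar Th}\,|\alpha|^2\ge\chi\sin^2k\;|\alpha|^2.
\end{equation}
The second inequality holds because $h\omega^2$ is maximal at $k=\pi$, where it equals $1/(\bar T\chi)$.

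\begin{theo}[Profiles of vanishing cost]\label{theo:free}
We have $\mathcal E(\theta,J)=0$ if and only if $J=J_\infty$ and
\begin{equation}\label{eq:free}
\theta(x)=\bar T+b_0+2\sum_{n\ge1}b_n\sin^2(\pi nx),\qquad b_n\ge0,\quad\sum_{n\ge0}b_n<\infty.
\end{equation}
For such $\theta$, put $\mathcal E_2(\theta):=\pi^2\chi\sum_{n\ge1}n^2b_n$ if $b_0=0$, and $\mathcal E_2(\theta):=\infty$ if $b_0>0$. All admissible controls realizing $(\theta,J_\infty)$ satisfy
\[
\liminf_{N\to\infty}N^2e(u^N)\ge\mathcal E_2(\theta).
\]
There are linear feedbacks realizing $(\theta,J_\infty)$ with $N^2e(u^N)\to\mathcal E_2(\theta)$.
\end{theo}

\begin{proof}
By \eqref{eq:inf} and Lemma \ref{lem:I}, the pairs described have $\mathcal E=0$. Conversely, let $\mathcal E(\theta,J)=0$. Then $J=J_\infty$ and $\tau_*\ge\bar T$, and $\theta-\tau_*\in\mathcal C$ vanishes at both ends. Lemma \ref{lem:compact}, applied to a constant sequence, gives $\theta-\tau_*=s+\int\phi^2\dd\nu$. Evaluating at the ends shows that $s=0$ and that $\phi(0)=\phi(1)=0$ for $\nu$-almost every $\phi$. This proves \eqref{eq:free}.

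\smallskip\noindent\emph{Lower bound.}
For an integer $M\ge1$, let
\[
V(x):=\pi^2\chi\Big(M^2+2\sum_{n=1}^{M}(M^2-n^2)\cos(2\pi nx)\Big).
\]
Then $\int V=\pi^2\chi M^2$ and $2\int V\sin^2(\pi nx)\dd x=\pi^2\chi\min(n,M)^2$. We claim that, for $\epsilon>0$ and large $N$, all waves satisfy
\begin{equation}\label{eq:claim2}
\langle V,|p|^2\rangle_N\le(1+\epsilon)N^2c(p).
\end{equation}

Suppose that this fails along a sequence of waves with $\|p\|_N=1$. Then $c(p)=\mathcal O(N^{-2})$, and $p_1,p_N\to0$ by \eqref{eq:apriori}. If $|\lambda|\ge2$, then $j\mapsto|p_j|$ is convex, which is incompatible with $\|p\|_N=1$ for large $N$. So $p$ has the form \eqref{eq:alpha}. As $|p_j|^2\le2|\alpha|^2$, we have $|\alpha|^2\ge\frac12$, and \eqref{eq:chi} shows that $N\sin k$ is bounded.

Along a subsequence, Lemma \ref{lem:types}(2) applies with $\kappa=-\lim N^2\sin^2k$. The limit satisfies $\phi(0)=\phi(1)=0$ and $\int|\phi|^2=1$. Thus $\kappa=-\pi^2n^2$ and $|\phi|^2=2\sin^2(\pi nx)$ for some $n\ge1$. Now $\max_j|p_j|^2\to2$, so $\liminf|\alpha|^2\ge1$. By \eqref{eq:chi},
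\[
\liminf N^2c(p)\ge\pi^2\chi n^2\ge\lim\langle V,|p|^2\rangle_N.
\]
Since $\pi^2\chi n^2>0$, this contradicts the failure of \eqref{eq:claim2}.

We apply Lemma \ref{lem:LQ} with the weight $V/((1+2\epsilon)N^2)$ and $\mu=0$. By \eqref{eq:claim2}, $K\le\frac{1+\epsilon}{1+2\epsilon}$. Consequently
\[
-\log\det(1-K)\le\tr K+C_\epsilon\min(\|K\|,\|K\|^2),\qquad\|K\|\le CN^{-2}\bar m.
\]
Let $\theta^0$ denote the uncontrolled temperatures. By Lemma \ref{lem:limit},
\[
\frac{N^2}{2\pi}\int_\RR\tr K\dd\omega=\frac{\langle V,\theta^0\rangle_N}{1+2\epsilon}\to\frac{\bar T\int V}{1+2\epsilon}.
\]
On $\Omega_\delta$, inequality \eqref{eq:chi} gives $\bar m\le2/(\chi\sin^2\delta)$, so $N^2\int_{\Omega_\delta}\|K\|^2\to0$. On the complement, \eqref{eq:tail} gives $N^2\int\|K\|\le C\delta+o(1)$.

We insert these estimates into \eqref{eq:LQ}. Letting $N\to\infty$, then $\delta\downarrow0$, and then $\epsilon\downarrow0$, we obtain
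\[
\liminf N^2e(u^N)\ge\int V(\theta-\bar T)=\pi^2\chi\Big(b_0M^2+\sum_{n\ge1}b_n\min(n,M)^2\Big).
\]
The lower bound follows as $M\to\infty$.

\smallskip\noindent\emph{Upper bound.}
If $\mathcal E_2(\theta)=\infty$, the feedbacks of Theorem \ref{theo:main} suffice. Otherwise, fix $n\ge1$. Since $\vartheta(\pi)=0$, the intermediate value theorem gives, for large $N$, a number $s=(\pi n+o(1))/N$ with
\[
(N-1)s-\vartheta(\pi-s)=\pi n.
\]
At $k=\pi-s$ and $\varphi=2k(N-1)$, the sine in \eqref{eq:det} vanishes. The least eigenvalue of $D_{0,0}$ is then
\[
(1+o(1))\frac{v^2}{\bar Th}=(1+o(1))\frac{\pi^2\chi n^2}{N^2}.
\]
Let $p$ be the wave of a corresponding unit eigenvector $\alpha$. Its cost is this eigenvalue, so $p_1=\alpha_++\alpha_-\to0$ by \eqref{eq:apriori}. It follows that $|p_j|^2=2\sin^2(\pi nj/N)+o(1)$ uniformly in $j$. Also $|\iota(p)|\le v\to0$.

Add these waves for $n\le M$, multiplied by $\sqrt{b_n}$, to the uncontrolled regime. That regime has limiting data $(\bar T,J_\infty)$ by Lemma \ref{lem:limit}. Now let $M\to\infty$ sufficiently slowly with $N$ and apply Lemma \ref{lem:regime}.
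\end{proof}

The scale $N^{-2}$ is consistent with the spectral gap of the chain, which is of order $N^{-3}$ \cite{BM22}. A mode that stores an energy of order $N$ and loses it at that rate needs a supply of order $N^{-2}$.

\section{Examples}\label{sec:ex}

We close with ways of evaluating the thermal floor. The first identifies it with the largest diagonal value of a Toeplitz kernel lying below the Hankel kernel of the profile.

\begin{prop}[Hankel and Toeplitz kernels]\label{prop:hankel}
For $\theta\in C[0,1]$, the number $\tau_*(\theta)$ is the supremum of $\psi(0)$ over all real even $\psi\in C[-1,1]$ for which
\[
(x,y)\mapsto\theta\big(\tfrac{x+y}2\big)-\psi(x-y)
\]
is a positive semidefinite kernel on $[0,1]^2$.
\end{prop}

\begin{proof}
It suffices to show that a continuous $g$ lies in $\mathcal C$ if and only if it admits such a $\psi$ with $\psi(0)=0$.

Let $g\in\mathcal C$, and write $g=s+\int\phi^2\dd\nu$ by Lemma \ref{lem:compact}. If $\phi''=\kappa\phi$, then $\kappa\phi^2-\phi'^2$ is constant, and
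\[
\phi(x)\phi(y)=\phi\big(\tfrac{x+y}2\big)^2+(\kappa\phi^2-\phi'^2)\,\frac{\sinh^2(\sqrt\kappa\,(x-y)/2)}\kappa,
\]
with the limiting interpretation at $\kappa=0$. So the positive semidefinite kernel $s+\int\phi(x)\phi(y)\dd\nu$ has the required form.

For the converse we use a theorem of Krein \cite{K46}, see \cite[Ch.~VIII, \S3]{B68}. Let $\rho$ be a continuous positive semidefinite kernel on $(0,1)^2$ with $\partial_x^2\rho=\partial_y^2\rho$ in the sense of distributions. Let $\phi_0,\phi_1$ be the standard fundamental system of $\phi''=\kappa\phi$ at $x=\frac12$. Then
\[
\rho(x,y)=\int_\RR\sum_{i,j=0}^1\phi_i(x,\kappa)\phi_j(y,\kappa)\dd\varrho_{ij}(\kappa)
\]
for a positive semidefinite matrix measure $\varrho$.

The theorem applies to $\rho=g(\frac{x+y}2)-\psi(x-y)$. We diagonalize the real part of the density of $\varrho$ with respect to its trace. This gives $g(x)=\rho(x,x)=\int_{\mathcal U}\phi(x)^2\dd\nu$ on $(0,1)$ for a positive measure $\nu$. By Tonelli's theorem and Fatou's lemma, $\nu(\mathcal U)\le\int g+\ell(g)<\infty$. Hence $g\in\mathcal C$.
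\end{proof}

\begin{ex}[Monotone concave profiles]
If $\theta$ is continuous, monotone and concave, then $\tau_*(\theta)=\min\theta$. By reflection we may assume that $\theta$ is nondecreasing. Then $\theta-\theta(0)$ is a uniform limit of nonnegative combinations of the functions
\[
\min(x,s)=\frac4\pi\int_0^\infty\frac{\sin^2(ks)\sin^2(kx)}{k^2}\dd k,\qquad0<s\le1,
\]
which lie in $\mathcal C$. Every such positive profile can therefore be maintained at bounded cost with any current $|J|<v_*\min\theta$. The current may flow from the cold end to the hot end.
\end{ex}

\begin{ex}[Slowly varying profiles]
Let $\theta=\theta_0+\sum_{n\ge1}a_n\cos(\pi nx)\in H^1(0,1)$. Since $1\pm\cos(\pi nx)\in\mathcal C$, the Cauchy-Schwarz inequality gives
\[
\tau_*(\theta)\ge\theta_0-\sum_{n\ge1}|a_n|\ge\int_0^1\theta-\frac{\|\theta'\|_{L^2}}{\sqrt3}.
\]
So every shape in $H^1$ can be maintained at bounded cost on a sufficiently warm background.
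\end{ex}

\begin{ex}[No hot spots]
Not every smooth positive profile can be maintained at bounded cost. Split a solution $\phi$ into its even and odd parts about $x=\frac12$. This gives
\[
\int_0^1\phi^2\ge\frac12\Big(1+\frac{\sin k}k\Big)\phi(\tfrac12)^2\quad\text{for }\kappa=-k^2<0,
\]
and $\int\phi^2\ge\phi(\frac12)^2$ for $\kappa\ge0$. By Theorem \ref{theo:main}, every profile realized with bounded energy lies in $\mathcal C$. It therefore satisfies
\[
\theta(\tfrac12)\le\frac2{1+\min_{k>0}\frac{\sin k}k}\int_0^1\theta=2.555\ldots\int_0^1\theta.
\]
The constant does not depend on the parameters of the chain. It is sharp, as the profiles $\tau+\cos^2(k(x-\frac12))$ with $J=0$ show for the minimizing $k$ and $\tau\downarrow0$.
\end{ex}

\end{document}
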